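\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\journal{ArXiv.org}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Necessary $\mathcal{H}_2$-optimality Conditions for Linear Quadratic Output Systems in Finite Frequency Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear quadratic output system has linear dynamics and outputs that are quadratic in the state. Zulfiqar, Song, Xiao, Uddin, and Sreeram gave four necessary conditions for a reduced model of such a system to be locally optimal in the frequency-limited $\mathcal{H}_2$ norm. Their proof perturbs a family of coupled Sylvester equations, one reduced matrix at a time.

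This paper gives a short, self-contained proof in the same setting: both models are real and asymptotically stable, and the reduced matrices vary independently. The squared error is a quadratic polynomial in one Gramian, and a single differentiation under the frequency integral yields all four gradients. No Sylvester or Lyapunov equation is perturbed, and no multiplier is introduced. Two auxiliary matrices in the original statement need a small correction, since one contains a misplaced transpose and the other lacks its limits of evaluation. An exactly solvable example confirms the conditions and shows that these limits are needed.
\end{abstract}

\begin{keyword}
$\mathcal{H}_2$-optimal\sep frequency-limited\sep model order reduction\sep optimality conditions\sep quadratic output\sep resolvent
\end{keyword}

\end{frontmatter}

\section{Introduction}
Energies, variances, and quadratic costs depend quadratically on the state of a system. When such a quantity is observed along linear time-invariant (LTI) dynamics, the model is called a linear quadratic output (LQO) system. Its equations are
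\begin{align}
G:=\begin{cases}
\dot{x}(t)=Ax(t)+Bu(t),\\
y(t)=Cx(t)+\begin{bmatrix}x(t)^TM_1x(t)&\cdots&x(t)^TM_px(t)\end{bmatrix}^T,
\end{cases}\label{sys}
\end{align}
where $A\in\mathbb{R}^{n\times n}$ is Hurwitz, $B\in\mathbb{R}^{n\times m}$, $C\in\mathbb{R}^{p\times n}$, and each $M_i\in\mathbb{R}^{n\times n}$ is symmetric. The linear and quadratic parts of the output have the transfer functions
\begin{align}
G_1(s)&=C(sI-A)^{-1}B,\nonumber\\
G_{2,i}(s_1,s_2)&=B^T(s_1I-A)^{-*}M_i(s_2I-A)^{-1}B.\nonumber
\end{align}

Model order reduction (MOR) replaces $G$ by a reduced-order model (ROM) $G_k$ of the form (\ref{sys}) with $k$ states. We write $(A_k,B_k,C_k,M_{k,1},\dots,M_{k,p})$ for its realization and $G_{k,1}$, $G_{k,2,i}$ for its transfer functions. A ROM is \emph{admissible} if these matrices are real, $A_k$ is Hurwitz, and each $M_{k,i}$ is symmetric. Local optimality always refers to the set of admissible ROMs of a fixed order.

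Gramian-based necessary conditions for $\mathcal{H}_2$-optimal MOR of LTI systems go back to Wilson \cite{wilson}. Gramians and an $\mathcal{H}_2$ norm for LQO systems were developed in \cite{benner}, and Wilson's conditions were extended to this class in \cite{reiter}. Interpolatory conditions are given in \cite{reiter2}. More recently, bilinear systems with quadratic outputs were treated in \cite{fassbender} by means of a Lagrangian. These optimality results place no restriction on the frequency range.

When only a band of frequencies matters, the natural tools are the frequency-limited Gramians of \cite{gawronski}. The gradient of the frequency-limited $\mathcal{H}_2$ error of LTI systems was computed in \cite{petersson}, and the Gramians were extended to LQO systems in \cite{song}. Zulfiqar, Song, Xiao, Uddin, and Sreeram then obtained necessary conditions for the frequency-limited LQO problem \cite[Theorem 3.4]{zulfiqar}. The proof in their appendix is the only earlier one known to us.

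The present paper makes two contributions. First, it proves their four conditions, for all admissible local optima, in about a page. Second, it corrects the definitions of two matrices that enter the first condition (Remark \ref{rem:print}). The conditions themselves are due to \cite{zulfiqar}.

\section{Literature Review}
We recall the original argument and then the earlier ideas on which the shorter one is built.

\subsection{Perturbation of Sylvester Equations \cite{zulfiqar,petersson}}
The proof in \cite{zulfiqar} extends the method used for LTI systems in \cite{petersson}. It expresses the error through the observability Gramian. This Gramian solves a Lyapunov equation that contains the controllability Gramian, which solves a second one, and both equations contain a matrix logarithm. Perturbing $A_k$, $M_{k,i}$, and $B_k$ in turn produces ten further matrix equations, whose solutions are eliminated one by one through trace identities. A different expression for the error is then used for $C_k$.

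\subsection{Differentiation under the Integral \cite{mlinaric}}
For ROMs whose output is linear in the state, Mlinari\'c and Gugercin differentiate an $\mathcal{L}_2$ error directly and obtain its gradients as integrals \cite[Theorem 2.7]{mlinaric}. We apply this idea to the controllability Gramian of the error system, together with two other known ingredients. One is the expression of the LQO norm through that Gramian alone, given for the whole frequency axis in \cite[Theorem 2.1]{reiter}. The other is the resolvent form (\ref{split}) of a Lyapunov equation, which underlies the frequency-limited Gramians of \cite{gawronski}. The combination makes all ten perturbed equations unnecessary. Each ingredient is derived below in the form in which it is used.

\section{Main Work}
We first write the error in terms of one Gramian, and then state and prove the optimality conditions. Fix $0<\omega<\infty$ and abbreviate
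\begin{align}
\int f\,d\mu=\frac{1}{2\pi}\int_{-\omega}^{\omega}f(\nu)\,d\nu.\nonumber
\end{align}
Every matrix integral of this kind below is real, because its integrand satisfies $f(-\nu)=\overline{f(\nu)}$. Conjugate transposes of Gramians in \cite{zulfiqar} are therefore written as transposes. For real matrices we put $\langle H_1,H_2\rangle=\trace(H_1^TH_2)$, and gradients refer to this inner product.

\subsection{$\mathcal{H}_{2,\omega}$ Norm Definition}
\begin{definition}[{\cite{zulfiqar}}]
The frequency-limited $\mathcal{H}_2$ norm of $G$ is given by
\begin{align}
\|G\|_{\mathcal{H}_{2,\omega}}^2=\int\|G_1(j\nu)\|_F^2\,d\mu+\sum_{i=1}^{p}\iint\|G_{2,i}(j\nu_1,j\nu_2)\|_F^2\,d\mu(\nu_1)\,d\mu(\nu_2),\nonumber
\end{align}
where $\|\cdot\|_F$ is the Frobenius norm.
\end{definition}
The cost to be minimized is $J=\|G-G_k\|_{\mathcal{H}_{2,\omega}}^2$.

\subsection{$\mathcal{H}_{2,\omega}$ Norm of the Error}
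The error $G-G_k$ is the LQO system with the realization
\begin{align}
A_e&=\diag(A,A_k),&B_e&=\begin{bmatrix}B\\B_k\end{bmatrix},\nonumber\\
M_{e,i}&=\diag(M_i,-M_{k,i}),&C_e&=\begin{bmatrix}C&-C_k\end{bmatrix}.\label{err}
\end{align}
Set
\begin{align}
R=(j\nu I-A_e)^{-1},\qquad R_k=(j\nu I-A_k)^{-1},\qquad X=RB_e.\nonumber
\end{align}
The matrix $R$ is block diagonal, and its second block is $R_k$. The frequency-limited Gramians of the error are the real symmetric matrices
\begin{align}
P_{e,\omega}&=\int XX^*\,d\mu,&Y_{e,\omega}&=\int R^*C_e^TC_eR\,d\mu,\nonumber\\
Z_{e,\omega}&=\int R^*NR\,d\mu,&Q_{e,\omega}&=Y_{e,\omega}+Z_{e,\omega},\label{gram}
\end{align}
where $N=\sum_{i=1}^{p}M_{e,i}P_{e,\omega}M_{e,i}$.

\begin{proposition}
For every admissible ROM,
\begin{align}
J=\trace(C_eP_{e,\omega}C_e^T)+\sum_{i=1}^{p}\trace(M_{e,i}P_{e,\omega}M_{e,i}P_{e,\omega}).\label{cost}
\end{align}
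\end{proposition}
\begin{proof}
The transfer functions of the error are $C_eX$ and $X_1^*M_{e,i}X_2$, where $X_l=X(\nu_l)$. Their squared Frobenius norms are $\trace(C_eXX^*C_e^T)$ and $\trace(M_{e,i}X_1X_1^*M_{e,i}X_2X_2^*)$. Integration gives (\ref{cost}).
\end{proof}

\subsection{Optimality Conditions}
We use the notation of \cite{zulfiqar}. Let $P_e$ and $\bar{Z}_e$ solve
\begin{align}
A_eP_e+P_eA_e^T+B_eB_e^T=0,\qquad A_e^T\bar{Z}_e+\bar{Z}_eA_e+N=0.\label{lyap}
\end{align}
Since $A_e$ is Hurwitz, the solutions are unique, real, and symmetric. The blocks are named as follows:
\begin{align}
P_{e,\omega}&=\begin{bmatrix}\star&P_{12,\omega}\\P_{12,\omega}^T&P_{k,\omega}\end{bmatrix},&
Y_{e,\omega}&=\begin{bmatrix}\star&-Y_{12,\omega}\\-Y_{12,\omega}^T&Y_{k,\omega}\end{bmatrix},\nonumber\\
P_e&=\begin{bmatrix}\star&P_{12}\\P_{12}^T&P_k\end{bmatrix},&
\bar{Z}_e&=\begin{bmatrix}\star&-\bar{Z}_{12}\\-\bar{Z}_{12}^T&\bar{Z}_k\end{bmatrix}.\nonumber
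\end{align}
The matrices $Z_{e,\omega}$ and $Q_{e,\omega}$ are partitioned with the same signs as $Y_{e,\omega}$. Put
\begin{align}
\tilde{P}_{12}&=P_{12}-P_{12,\omega},&\tilde{P}_k&=P_k-P_{k,\omega},\nonumber\\
\tilde{Z}_{12}&=\bar{Z}_{12}-Z_{12,\omega},&\tilde{Z}_k&=\bar{Z}_k-Z_{k,\omega},\label{tilde}
\end{align}
and
\begin{align}
V&=B_kB^T\bar{Z}_{12}-B_kB_k^T\bar{Z}_k+P_{12}^TC^TC_k-P_kC_k^TC_k\nonumber\\
&\qquad+\sum_{i=1}^{p}\big(P_{12}^TM_iP_{12,\omega}M_{k,i}-P_kM_{k,i}P_{k,\omega}M_{k,i}\big),\label{V}\\
W&=\frac{j}{2\pi}\Big[\mathcal{L}(-j\nu I-A_k,V)\Big]_{\nu=-\omega}^{\nu=\omega},\label{W}\\
L_\omega&=-Q_{12,\omega}^T\tilde{P}_{12}-\tilde{Z}_{12}^TP_{12,\omega}+Q_{k,\omega}\tilde{P}_k+\tilde{Z}_kP_{k,\omega}+W^T.\label{L}
\end{align}
Here $\mathcal{L}(H,V)=\frac{d}{dt}\ln(H+tV)\big|_{t=0}$ is the Fr\'echet derivative of the principal matrix logarithm \cite{higham}. The spectrum of $-j\nu I-A_k$ lies in the open right half-plane, where the logarithm is analytic.

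\begin{remark}\label{rem:print}
Formulas (\ref{V}) and (\ref{W}) each correct the printed text of \cite{zulfiqar} in one place. There, the fourth term of $V$ is $P_kC_kC_k^T$, which is undefined unless $p=k$. Also, $W$ is given as $\frac{j}{2\pi}\mathcal{L}(-j\nu I-A_k,V)$, with $\nu$ unspecified. Section \ref{sec:ex} shows that the first optimality condition is false if any single real value is substituted for $\nu$. With the limits supplied, $W=\operatorname{Re}\big(\frac{j}{\pi}\mathcal{L}(-j\omega I-A_k,V)\big)$, which has the same form as the corresponding LTI term in \cite{petersson}.
\end{remark}

\begin{theorem}[{cf. \cite[Theorem 3.4]{zulfiqar}}]\label{main}
Let $G$ be as in (\ref{sys}), let $0<\omega<\infty$, and let $L_\omega$ be defined by (\ref{tilde})--(\ref{L}). Every local optimum of $J$ among the admissible ROMs satisfies, for $i=1,\dots,p$,
\begin{align}
-(Y_{12,\omega}+2Z_{12,\omega})^TP_{12,\omega}+(Y_{k,\omega}+2Z_{k,\omega})P_{k,\omega}+L_\omega&=0,\label{op1}\\
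-P_{12,\omega}^TM_iP_{12,\omega}+P_{k,\omega}M_{k,i}P_{k,\omega}&=0,\label{op2}\\
-(Y_{12,\omega}+2Z_{12,\omega})^TB+(Y_{k,\omega}+2Z_{k,\omega})B_k&=0,\label{op3}\\
-CP_{12,\omega}+C_kP_{k,\omega}&=0.\label{op4}
\end{align}
More precisely, at every admissible ROM the four left-hand sides are one half of the gradients of $J$ with respect to $A_k$, $M_{k,i}$, $B_k$, and $C_k$, respectively.
\end{theorem}

\begin{proof}
The admissible ROMs form an open subset of a real vector space. On this set $X$ is smooth in $\nu$ and the reduced matrices, and the band is compact. Hence $J$ is smooth, we may differentiate under the integral, and it suffices to prove the assertion about gradients.

\emph{Step 1: the derivative of $J$.} Let $\delta$ denote the derivative in an arbitrary direction, and put $S=C_e^TC_e+2N$. The product rule applied to (\ref{cost}) gives
\begin{align}
\tfrac12\delta J=\langle\delta C_e,C_eP_{e,\omega}\rangle+\sum_{i=1}^{p}\langle\delta M_{e,i},P_{e,\omega}M_{e,i}P_{e,\omega}\rangle+\tfrac12\trace(S\,\delta P_{e,\omega}).\label{d1}
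\end{align}
From $(j\nu I-A_e)X=B_e$ we get $\delta X=R(\delta A_eX+\delta B_e)$. Since $S$ is symmetric and $\int R^*SR\,d\mu=Y_{e,\omega}+2Z_{e,\omega}$,
\begin{align}
\tfrac12\trace(S\,\delta P_{e,\omega})&=\operatorname{Re}\int\trace\big((\delta X)^*SX\big)\,d\mu\nonumber\\
&=\langle\delta A_e,K\rangle+\langle\delta B_e,(Y_{e,\omega}+2Z_{e,\omega})B_e\rangle,\label{d2}
\end{align}
where $K=\int R^*SXX^*\,d\mu$. By (\ref{err}), only the last blocks of $\delta A_e$, $\delta M_{e,i}$, $\delta B_e$, and $\delta C_e$ can be nonzero, and they equal $\delta A_k$, $-\delta M_{k,i}$, $\delta B_k$, and $-\delta C_k$. Reading off the last blocks in (\ref{d1}) and (\ref{d2}) gives the left-hand sides of (\ref{op2})--(\ref{op4}). That of (\ref{op2}) is symmetric, as a gradient on symmetric matrices must be. It also gives $\frac12\nabla_{A_k}J=K_{22}$, the lower right block of $K$.

\emph{Step 2: the matrix $K$.} Equations (\ref{lyap}) say that $B_eB_e^T=R^{-1}P_e+P_eR^{-*}$ and $N=R^{-*}\bar{Z}_e+\bar{Z}_eR^{-1}$, because the terms in $j\nu$ cancel. Thus
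\begin{align}
XX^*=RP_e+P_eR^*,\qquad R^*NR=\bar{Z}_eR+R^*\bar{Z}_e.\label{split}
\end{align}
Write $S=(C_e^TC_e+N)+N$, and use the first identity on the first summand and the second identity on the second:
\begin{align}
R^*SXX^*=R^*(C_e^TC_e+N)(RP_e+P_eR^*)+(\bar{Z}_eR+R^*\bar{Z}_e)B_eB_e^TR^*.\nonumber
\end{align}
With $U=(C_e^TC_e+N)P_e+\bar{Z}_eB_eB_e^T$, integration yields
\begin{align}
K=Q_{e,\omega}P_e+\bar{Z}_eP_{e,\omega}+\int R^*UR^*\,d\mu.\label{K}
\end{align}

\emph{Step 3: its last block.} The $\nu$-derivative of $j\ln(-j\nu I-A_k)$ is $R_k(-\nu)$, so $\int R_k\,d\mu=\frac{j}{2\pi}\big[\ln(-j\nu I-A_k)\big]_{\nu=-\omega}^{\nu=\omega}$. Keeping $V$ fixed, replace $A_k$ by $A_k+tV$ in this identity and differentiate at $t=0$. The result is
\begin{align}
\int R_kVR_k\,d\mu=-W.\label{Wint}
\end{align}
The lower right block of $U^T=B_eB_e^T\bar{Z}_e+P_eC_e^TC_e+P_eN$ is $-V$, term by term in (\ref{V}). As $R$ is block diagonal, the integral in (\ref{K}) has lower right block $-\int R_k^*V^TR_k^*\,d\mu=W^T$. Therefore
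\begin{align}
K_{22}=-Q_{12,\omega}^TP_{12}+Q_{k,\omega}P_k-\bar{Z}_{12}^TP_{12,\omega}+\bar{Z}_kP_{k,\omega}+W^T.\label{K22}
\end{align}
Subtracting (\ref{L}) and using (\ref{tilde}), we find
\begin{align}
K_{22}-L_\omega=-(Q_{12,\omega}+Z_{12,\omega})^TP_{12,\omega}+(Q_{k,\omega}+Z_{k,\omega})P_{k,\omega}.\nonumber
\end{align}
Since $Q_{e,\omega}+Z_{e,\omega}=Y_{e,\omega}+2Z_{e,\omega}$, the matrix $K_{22}$ is the left-hand side of (\ref{op1}).
\end{proof}

\begin{remark}
The Gramians (\ref{gram}) are the solutions of the matrix equations used to compute them in \cite{zulfiqar}. Indeed, $A_eR=j\nu R-I$ gives $A_eXX^*+XX^*A_e^T=-XB_e^T-B_eX^*$, which integrates to
\begin{align}
A_eP_{e,\omega}+P_{e,\omega}A_e^T+F_{e,\omega}B_eB_e^T+B_eB_e^TF_{e,\omega}^T=0,\qquad F_{e,\omega}=\int R\,d\mu.\nonumber
\end{align}
The equations for $Y_{e,\omega}$ and $Z_{e,\omega}$ follow in the same way. Here $F_{e,\omega}$ is the defining integral of \cite{zulfiqar}. Its closed form $\frac{j}{\pi}\ln(-j\omega I-A_e)$ is valid after taking the real part, as in \cite[Lemma 1]{petersson}.
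\end{remark}

\begin{remark}
The proof applies unchanged to a band $[-\omega_2,-\omega_1]\cup[\omega_1,\omega_2]$ with $0\le\omega_1<\omega_2<\infty$. The integrals are then taken over this set, and the bracket in (\ref{W}) is summed over its two intervals.
\end{remark}

\subsection{Comparison with Local Optimum of $\|G-G_k\|_{\mathcal{H}_2}^2$}
Steps 1 and 2 remain valid on the whole frequency axis, since their integrands are $O(\nu^{-2})$, locally uniformly in the reduced matrices. In that case Parseval's identity gives $P_{e,\omega}=P_e$ and $Z_{e,\omega}=\bar{Z}_e$. The integral in (\ref{K}) vanishes by Cauchy's theorem, because all poles of $R^*UR^*$ lie on one side of the real $\nu$-axis. Dropping the index $\omega$, we obtain $K=(Y_e+2Z_e)P_e$. Thus (\ref{op1})--(\ref{op4}) hold without the term $L_\omega$, and these are the conditions of \cite{reiter}. In both problems the factor $2$ in front of $Z$ arises because the second term of (\ref{cost}) is quadratic in the controllability Gramian.

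\section{Illustrative Example}\label{sec:ex}
This example is not used in the proof. It checks (\ref{op1}) at an explicit local minimizer and justifies Remark \ref{rem:print}. Let $\omega=1$ and
\begin{align}
A&=\begin{bsmallmatrix}-1&0&0\\2&-1&0\\-2&2&-1\end{bsmallmatrix},&B&=\begin{bsmallmatrix}1\\-1\\1\end{bsmallmatrix},\nonumber\\
C&=\begin{bmatrix}1&0&0\end{bmatrix}+\varepsilon\begin{bmatrix}1&-\frac{\pi}{2}&\frac{\pi^2}{4}-1\end{bmatrix},&M_1&=C^TC.\nonumber
\end{align}
The entries of $(sI-A)^{-1}B$ are $\phi_l(s)=(1-s)^l/(1+s)^{l+1}$ for $l=0,1,2$. The substitution $\nu=\tan\theta$ shows that $\int\overline{\phi_l(j\nu)}\phi_r(j\nu)\,d\mu$ equals $\frac14$, $\frac{1}{2\pi}$, or $0$ when $|l-r|$ is $0$, $1$, or $2$. Hence $G_1=\phi_0+\varepsilon E$, where $E=\phi_0-\frac{\pi}{2}\phi_1+(\frac{\pi^2}{4}-1)\phi_2$ is orthogonal to $\phi_0$ and $\phi_1$ on the band. Moreover, $G_{2,1}(s_1,s_2)=\overline{G_1(s_1)}G_1(s_2)$.

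We claim that $(A_k,B_k,C_k,M_{k,1})=(-1,1,1,1)$ is a local minimizer for small $|\varepsilon|$. The transfer functions of a first-order ROM depend only on the three parameters $A_k$, $C_kB_k$, and $M_{k,1}B_k^2$. Since $\phi_0^2=(\phi_0+\phi_1)/2$, the three partial derivatives of the pair $(G_{k,1},G_{k,2,1})$ at this point are linearly independent and involve only $\phi_0$ and $\phi_1$ in each variable. Every term of the error contains a factor $E$ or $\overline{E}$, so the gradient of $J$ vanishes for all $\varepsilon$. At $\varepsilon=0$ the error is zero, and the Hessian in the three parameters is twice the Gram matrix of these derivatives. It is therefore positive definite, and remains so for small $|\varepsilon|$. This proves the claim.

At this ROM,
\begin{align}
P_{12}&=(I-A)^{-1}B=\begin{bmatrix}\frac12&0&0\end{bmatrix}^T,&P_k&=\tfrac12,\nonumber\\
P_{12,\omega}&=\begin{bmatrix}\frac14&\frac{1}{2\pi}&0\end{bmatrix}^T,&P_{k,\omega}&=CP_{12,\omega}=\tfrac14,\nonumber\\
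\bar{Z}_{12}^T&=\tfrac14C(I-A)^{-1},&\bar{Z}_k&=\tfrac18,\nonumber\\
Q_{12,\omega}^TP_{12}&=\tfrac54C(I-A)^{-1}P_{12,\omega},&Q_{k,\omega}&=\tfrac{5}{16}.\nonumber
\end{align}
As $C(I-A)^{-1}P_{12,\omega}=\frac18-\frac{\varepsilon}{4\pi}$, the first four terms of (\ref{K22}) add up to $\frac{3\varepsilon}{8\pi}$. Formula (\ref{V}) gives $V=\frac{3\varepsilon}{4}$, and $\mathcal{L}(z,V)=V/z$ for scalars. Thus
\begin{align}
W=\frac{jV}{2\pi}\Big(\frac{1}{1-j}-\frac{1}{1+j}\Big)=-\frac{3\varepsilon}{8\pi},\nonumber
\end{align}
and (\ref{op1}) holds exactly. In contrast, for a single real $\nu$ the number $\frac{j}{2\pi}\mathcal{L}(1-j\nu,V)$ has imaginary part $V/\big(2\pi(1+\nu^2)\big)$. All other terms of (\ref{op1}) are real, so with this number in place of $W$ the condition fails at a local minimizer whenever $\varepsilon$ is small and nonzero.

\section{Conclusion}
For real, asymptotically stable LQO models, the frequency-limited $\mathcal{H}_2$ optimality conditions of \cite{zulfiqar} follow from one differentiation of the controllability Gramian of the error. Three of them can be read off at once. The condition on $A_k$ is first obtained as the vanishing of a single integral, $K_{22}=0$. Two resolvent identities bring it to the form stated in \cite{zulfiqar}, with $V$ and $W$ corrected as in (\ref{V}) and (\ref{W}).

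\begin{thebibliography}{99}

\bibitem{wilson}
D.~A. Wilson, Optimum solution of model-reduction problem, Proceedings of the Institution of Electrical Engineers 117~(6) (1970) 1161--1165.

\bibitem{benner}
P.~Benner, P.~Goyal, I.~Pontes~Duff, Gramians, energy functionals, and balanced truncation for linear dynamical systems with quadratic outputs, IEEE Transactions on Automatic Control 67~(2) (2022) 886--893.

\bibitem{reiter}
S.~Reiter, I.~Pontes~Duff, I.~V. Gosea, S.~Gugercin, $\mathcal{H}_2$ optimal model reduction of linear systems with multiple quadratic outputs, arXiv:2405.05951 (2024).

\bibitem{reiter2}
S.~Reiter, I.~V. Gosea, I.~Pontes~Duff, S.~Gugercin, $\mathcal{H}_2$-optimal model reduction of linear quadratic-output systems by multivariate rational interpolation, arXiv:2505.03057 (2025).

\bibitem{fassbender}
H.~Fa{\ss}bender, S.~Gugercin, T.~Peters, Bilinear systems with quadratic outputs: $\mathcal{H}_2$ analysis, optimality conditions for model reduction, and algorithmic solutions, arXiv:2607.19507 (2026).

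\bibitem{gawronski}
W.~Gawronski, J.-N. Juang, Model reduction in limited time and frequency intervals, International Journal of Systems Science 21~(2) (1990) 349--376.

\bibitem{petersson}
D.~Petersson, J.~L\"ofberg, Model reduction using a frequency-limited $\mathcal{H}_2$-cost, arXiv:1212.1603 (2012).

\bibitem{song}
Q.-Y. Song et al., Balanced truncation of linear systems with quadratic outputs in limited time and frequency intervals, arXiv:2402.11445 (2024).

\bibitem{zulfiqar}
U.~Zulfiqar, Q.-Y. Song, Z.-H. Xiao, M.~M. Uddin, V.~Sreeram, $\mathcal{H}_2$-optimal model order reduction of linear quadratic output systems in finite frequency range, arXiv:2408.07939 (2024).

\bibitem{mlinaric}
P.~Mlinari\'c, S.~Gugercin, $\mathcal{L}_2$-optimal reduced-order modeling using parameter-separable forms, arXiv:2206.02929 (2022).

\bibitem{higham}
N.~J. Higham, Functions of Matrices: Theory and Computation, SIAM, Philadelphia, 2008.

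\end{thebibliography}

\end{document}
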